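\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\f}{\boldsymbol}
\newcommand{\fK}{\boldsymbol{\mathcal{K}}}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\tx}{\widetilde{\boldsymbol{x}}}
\newcommand{\tv}{\widetilde{\boldsymbol{v}}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\psum}{\mathbin{\square}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
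\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}

\title{The exact convergence region of a primal-dual method for parallel sums of linearly composed maximally monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} We determine all step sizes and constant relaxation parameters for which the forward-backward primal-dual method of Bo\c t and Hendrich converges on every solvable inclusion with given operator norms and cocoercivity constant. The criterion is necessary and sufficient, boundary cases included, and it is also exact for the variable relaxations of the original theorem. The step size products, which that theorem keeps below $1$ and which cannot reach $4/3$ in the Chambolle--Pock method, turn out to be unbounded on the convergence region.

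\section{Introduction}

Many nonsmooth problems in optimization and imaging take the form of monotone inclusions assembled from several set-valued and linear operators. Primal-dual splitting methods (see \cite{ChaPoc11,ComPes12,Con13,Vu13}) solve them by evaluating each ingredient separately. Models that join first- and second-order total variation by an infimal convolution (see \cite{ChaLio97}) lead to parallel sums in which both summands are composed with linear operators. Such inclusions were studied by Becker and Combettes \cite{BecCom13} and by Bo\c t and Hendrich \cite{BH}, whose setting we adopt.

\begin{problem}\label{prob}
Let $\h$ and $\g_i,\X_i,\Y_i$, $i=1,\dots,m$, be real Hilbert spaces. We are given $z\in\h$, $r_i\in\g_i$, maximally monotone operators $A$ on $\h$, $B_i$ on $\X_i$ and $D_i$ on $\Y_i$, and nonzero bounded linear operators $L_i:\h\to\g_i$, $K_i:\g_i\to\X_i$, $M_i:\g_i\to\Y_i$. We are also given $\mu\ge0$ and $C:\h\to\h$ with $\|Cx-Cx'\|^2\le\mu\ip{x-x'}{Cx-Cx'}$ for all $x,x'\in\h$. The primal inclusion is
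\begin{equation}\label{primal}
z\in A\ol x+\sum_{i=1}^mL_i^*\big((K_i^*B_iK_i)\psum(M_i^*D_iM_i)\big)(L_i\ol x-r_i)+C\ol x .
\end{equation}
We look for a \emph{primal-dual solution}, that is, for $\ol x$ and $(\ol p_i,\ol q_i,\ol y_i)\in\X_i\times\Y_i\times\g_i$ with
\begin{equation}\label{pd}
\begin{gathered}
z-\sum_{i=1}^mL_i^*K_i^*\ol p_i\in A\ol x+C\ol x,\\
K_i(L_i\ol x-\ol y_i-r_i)\in B_i^{-1}\ol p_i,\quad M_i\ol y_i\in D_i^{-1}\ol q_i,\quad K_i^*\ol p_i=M_i^*\ol q_i,\quad i=1,\dots,m.
\end{gathered}
\end{equation}
\end{problem}

The forward-backward method of \cite{BH}, recalled below as Algorithm \ref{alg}, has step sizes $\tau,\sigma_i,\theta_{1,i},\theta_{2,i},\gamma_{1,i},\gamma_{2,i}$ and relaxation parameters $\lambda_n$. Put
\begin{equation}\label{abc}
a_i=\tau\sigma_i\|L_i\|^2,\quad b_i=\theta_{1,i}\gamma_{1,i}\|K_i\|^2,\quad c_i=\theta_{2,i}\gamma_{2,i}\|M_i\|^2,\quad \kappa_i=\sigma_i(\gamma_{1,i}+\gamma_{2,i}).
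\end{equation}
The main result \cite[Theorem 3.1]{BH} gives weak convergence to a primal-dual solution when \eqref{primal} is solvable, $\lambda_n\in[\varepsilon,1]$ for some $\varepsilon>0$, and
\begin{equation}\label{old}
\frac\mu2\max_i\{\tau,\sigma_i,\theta_{1,i},\theta_{2,i},\gamma_{1,i},\gamma_{2,i}\}+\max\Big\{\sum_ia_i,\ \max_ib_i,\ \max_ic_i\Big\}^{1/2}<1 .
\end{equation}

The problem was revisited by Chen, Luo, Tang and Dong \cite{CLTD21} within the framework of preconditioned forward-backward splitting. As long as the preconditioner of \cite{BH} has to be positive semidefinite, however, all products $a_i,b_i,c_i$ must be at most $1$. For the Chambolle--Pock method and several of its relatives, the corresponding bound has been raised from $1$ to $4/3$, which is optimal there (see \cite{HMY20,LiYan21,HMXY22,LiYan22,MCJH23,BUG23}, and \cite{DaiYan26} for the recent picture in the presence of a smooth term).

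In this article we find the exact convergence region of the method of \cite{BH}. For every constant relaxation $\lambda\in(0,2)$ it is described by an explicit inequality in one real variable. If the inequality holds, the method converges on all solvable instances, also with summable errors (Theorem \ref{main}). If it fails, or if $\lambda\ge2$, the method fails on a linear instance in dimension three (Theorem \ref{converse}). For example, let $\lambda_n\in[\varepsilon,1]$ and $b_i,c_i\le5/4$. Then \eqref{old} can be replaced by the necessary and sufficient condition
\begin{equation}\label{new}
\frac{\tau\mu}{2}+\sum_{i=1}^m\frac{3\tau\sigma_i\|L_i\|^2}{4+\sigma_i(\gamma_{1,i}+\gamma_{2,i})}<1 .
\end{equation}
The constant $4/3$ appears here only in the limit $\kappa_i\to0$. If $\tau\mu/2+3\tau\sum_i\|L_i\|^2/(\gamma_{1,i}+\gamma_{2,i})\le1$, then \eqref{new} holds for \emph{all} $\sigma_i>0$. In the full region, $a_i$ and $b_i$ can be arbitrarily large at the same time. The gain comes from the skew linear coupling by which the method represents the parallel sum.

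The proof uses ideas from absolute stability theory: the multipliers of Willems and Brockett \cite{WilBro68} and of Zames and Falb \cite{ZamFal68}, finite-horizon quadratic constraints \cite{MegRan97,Sei15}, and the available storage of Willems \cite{Wil72}. Lessard, Recht and Packard \cite{LRP16} applied such tools to optimization algorithms. In general they give only sufficient conditions. Here we obtain an exact one from a pair of square-root multipliers adapted to the relaxation and from a symmetry of the transfer function.

Section \ref{sec2} contains notation and three lemmas. In Section \ref{sec3} we prove that the criterion is sufficient and necessary, and we evaluate it in closed form on a large range of parameters. Section \ref{sec4} treats convex minimization.

\section{Notation and preliminaries}\label{sec2}

Our terminology is that of \cite{BauCom17}. The resolvent of $A$ is $J_A=(\id+A)^{-1}$, and the parallel sum is $B\psum D=(B^{-1}+D^{-1})^{-1}$. A monotone operator $A$ is \emph{uniformly monotone at} $\ol x$ if there is an increasing $\phi:[0,\infty)\to[0,\infty]$, vanishing only at $0$, such that $\ip{x-\ol x}{u-\ol u}\ge\phi(\|x-\ol x\|)$ whenever $u\in Ax$ and $\ol u\in A\ol x$. As in \cite{BecCom13,BH}, $x_n\approx y_n$ means $\sum_n\|x_n-y_n\|<\infty$. For symmetric matrices, $\succ$ and $\succeq$ denote the usual order. A scalar $3\times3$ matrix acts blockwise on the third power of a Hilbert space.

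We identify a sequence $u=(u_n)_{n\ge0}$ with the formal series $u(\zeta)=\sum_nu_n\zeta^n$ and write $\|u\|_2^2=\sum_n\|u_n\|^2$. A \emph{filter} is a series $F=\sum_nF_n\zeta^n$ whose coefficients are real numbers, or bounded linear operators between real Hilbert spaces, and decay geometrically in norm. The decay is equivalent to analyticity in a neighborhood of the closed unit disc. The product $Fu$ is the Cauchy product, so $(Fu)_n$ depends only on $u_0,\dots,u_n$. Filters act boundedly on $\ell^1$, $\ell^2$ and $\ell^\infty$, and they map null sequences to null sequences. For $u,v\in\ell^2$, Parseval's identity reads
\[
\sum_n\ip{u_n}{v_n}=\int\Re\ip{u(\zeta)}{v(\zeta)} .
\]
Here the spaces are complexified, and $\int$ always denotes the mean over the circle $|\zeta|=1$.

The first lemma is the Krasnosel'ski\u\i--Mann theorem; see \cite[Lemma 5.1]{Com04}, \cite[Theorem 5.15 and Proposition 5.34]{BauCom17} and their proofs.

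\begin{lemma}\label{KM}
Let $T'$ be a nonexpansive operator on a real Hilbert space with $\Fix T'\ne\varnothing$. Let $\chi_{n+1}=\chi_n+\rho_n(T'\chi_n+e_n-\chi_n)$, where $\rho_n\in(0,1)$, $\sum_n\rho_n(1-\rho_n)=\infty$ and $\sum_n\rho_n\|e_n\|<\infty$. Then $T'\chi_n-\chi_n\to0$, and $\chi_n$ converges weakly to a fixed point. If all $e_n$ vanish, then $\|T'\chi_n-\chi_n\|$ is nonincreasing and $\sum_n\rho_n(1-\rho_n)\|T'\chi_n-\chi_n\|^2<\infty$.
\end{lemma}

\begin{lemma}\label{landau}
If $u$ is bounded and $(1-\zeta)^2u$ is a null sequence, then so is $(1-\zeta)u$.
\end{lemma}

\begin{proof}
For fixed $j\ge1$ we have $u_{n+j}-u_n-j(u_{n+1}-u_n)\to0$. Hence $\limsup_n\|u_{n+1}-u_n\|\le2\sup_n\|u_n\|/j$, and we let $j\to\infty$.
\end{proof}

The next lemma rests on the diagonal dominance argument of \cite{WilBro68}.

\begin{lemma}\label{mult}
Let $\rho\in[0,1)$, and let $h=(1-\rho\zeta)^{1/2}$ or $h=(1-\rho\zeta^2)^{1/2}$. If the pairs $(u_n,v_n)$, $n\ge0$, together with $(0,0)$ form a monotone set, then
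\[
\sum_{n=0}^k\ip{(hu)_n}{(hv)_n}\ge(1-\rho)\sum_{n=0}^k\ip{u_n}{v_n}\ge0\qquad\text{for all }k\ge0.
\]
\end{lemma}

\begin{proof}
The second choice of $h$ reduces to the first by separating even and odd indices. For the first, the binomial series gives $h_0=1$, $h_1\le h_2\le\dots\le0$ and $\sum_{n\ge1}|h_n|=1-\sqrt{1-\rho}$. The left-hand side is $\sum_{j,l=0}^kH_{jl}\ip{u_j}{v_l}$ with the symmetric matrix $H_{jl}=\sum_{n=\max\{j,l\}}^kh_{n-j}h_{n-l}$. For $j<l$,
\[
H_{jl}=h_{l-j}+\sum_{n=1}^{k-l}|h_{n+l-j}|\,|h_n|\le-|h_{l-j}|\sqrt{1-\rho}\le0 .
\]
The partial sums $S_n=h_0+\dots+h_n$ decrease to $\sqrt{1-\rho}$. Therefore
\[
\sum_{l=0}^kH_{jl}=\sum_{n=j}^kh_{n-j}S_n\ge S_j\sqrt{1-\rho}\ge1-\rho .
\]
The claim follows from monotonicity and the identity
\[
\sum_{j,l}H_{jl}\ip{u_j}{v_l}=\sum_j\Big(\sum_lH_{jl}\Big)\ip{u_j}{v_j}-\sum_{j<l}H_{jl}\ip{u_j-u_l}{v_j-v_l}.\qedhere
\]
\end{proof}

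\section{The primal-dual iterative scheme}\label{sec3}

By the definition of the parallel sum, $\ol x$ solves \eqref{primal} if and only if it is the first component of a primal-dual solution (see \cite[Section 3]{BH}).

\subsection{The algorithm and its convergence}

The following is \cite[Algorithm 3.1]{BH}, without any restriction on the parameters.

\begin{algorithm}\label{alg}
Choose positive step sizes, relaxation parameters $\lambda_n>0$ and starting points $x_0\in\h$, $p_{i,0}\in\X_i$, $q_{i,0}\in\Y_i$, $v_{i,0},z_{i,0},y_{i,0}\in\g_i$. For $n\ge0$ set
\[
\left\lfloor\begin{array}{l}
\wt x_n\approx J_{\tau A}\big(x_n-\tau(Cx_n+\sum_iL_i^*v_{i,n}-z)\big)\\
\text{For }i=1,\dots,m\\
\left\lfloor\begin{array}{l}
\wt p_{i,n}\approx J_{\theta_{1,i}B_i^{-1}}(p_{i,n}+\theta_{1,i}K_iz_{i,n})\\
\wt q_{i,n}\approx J_{\theta_{2,i}D_i^{-1}}(q_{i,n}+\theta_{2,i}M_iy_{i,n})\\
z'_{i,n}\approx z_{i,n}-\gamma_{1,i}K_i^*(2\wt p_{i,n}-p_{i,n})\\
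y'_{i,n}\approx y_{i,n}-\gamma_{2,i}M_i^*(2\wt q_{i,n}-q_{i,n})\\
\wt v_{i,n}\approx(1+\kappa_i)^{-1}\big(v_{i,n}+\sigma_i(L_i(2\wt x_n-x_n)-r_i-z'_{i,n}-y'_{i,n})\big)\\
\wt z_{i,n}\approx z'_{i,n}+\gamma_{1,i}\wt v_{i,n},\qquad \wt y_{i,n}\approx y'_{i,n}+\gamma_{2,i}\wt v_{i,n}
\end{array}\right.\\
x_{n+1}=x_n+\lambda_n(\wt x_n-x_n),\ \text{and likewise for }p_i,q_i,v_i,z_i,y_i .
\end{array}\right.
\]
\end{algorithm}

In \cite{BH} the same linear system for $(\wt v_{i,n},\wt z_{i,n},\wt y_{i,n})$ is solved by eliminating the unknowns in another order.

We now define the criterion. Fix $\lambda\in(0,2)$, put $t_\lambda=4/(2-\lambda)^2$, and for $t\in[0,t_\lambda]$ let
\[
\varphi_\lambda(t)=\frac12+\frac{\lambda-1}{(2-\lambda)\big(1+\sqrt{1+(\lambda-1)t}\big)},\qquad \nu(t)=\sqrt{t(1-t/t_\lambda)} .
\]
The function $\varphi_\lambda$ is nonincreasing, with $\varphi_\lambda(0)=1/(2(2-\lambda))$ and $\varphi_\lambda(t_\lambda)=\lambda/2$. Moreover, $\varphi_1\equiv1/2$, while $\varphi_\lambda'(0)<0$ for $\lambda\ne1$. Let $\omega_i=(\sqrt{\sigma_i\gamma_{1,i}},\sqrt{\sigma_i\gamma_{2,i}})^T$, so that $|\omega_i|^2=\kappa_i$, and define the real symmetric $3\times3$ matrices
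\begin{equation}\label{EG}
\begin{aligned}
E_i(t)&=tI+\frac1{1+\kappa_i}\begin{pmatrix}(1-t)\kappa_i&2\nu(t)\omega_i^T\\2\nu(t)\omega_i&(1-t)\omega_i\omega_i^T\end{pmatrix},\\
G_i(t)&=E_i(t)^{-1}-I+\diag(0,1/b_i,1/c_i)\qquad(t>0).
\end{aligned}
\end{equation}
Formula \eqref{Eform} below shows that $E_i(t)\succ0$ for $t>0$. Finally, let
\[
\psi_i(t)=\inf\{\psi\ge0:\ G_i(t)+\diag(\psi,0,0)\succ0\}.
\]
If the lower right $2\times2$ block $G_i'(t)$ of $G_i(t)$ is positive definite, then $\psi_i(t)=\max\{0,-\det G_i(t)/\det G_i'(t)\}$. Otherwise $\psi_i(t)=+\infty$. The criterion is
\begin{equation}\label{R}\tag{$\mathrm R_\lambda$}
\tau\mu\,\varphi_\lambda(t)+\sum_{i=1}^ma_i\psi_i(t)<1\qquad\text{for all }t\in(0,t_\lambda].
\end{equation}
For variable relaxation we use
\begin{equation}\label{Rp}\tag{$\mathrm R'_\lambda$}
\tau\mu\,\varphi_\lambda(0)+\sum_{i=1}^ma_i\psi_i(t)<1\qquad\text{for all }t\in(0,t_\lambda].
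\end{equation}
The two conditions coincide if $\lambda=1$ or $\mu=0$.

\begin{theorem}\label{main}
Suppose that \eqref{primal} has a solution. Let $\lambda\in(0,2)$, and assume one of the following:
\begin{itemize}
\item[\rm(a)] $\lambda_n=\lambda$ for all $n$, and \eqref{R} holds;
\item[\rm(b)] $\lambda_n\in(0,\lambda]$ for all $n$, $\sum_n\lambda_n=\infty$, and \eqref{Rp} holds.
\end{itemize}
Then there is a primal-dual solution such that the sequences of Algorithm \ref{alg} have the following properties.
\begin{itemize}
\item[\rm(i)] $x_n\rightharpoonup\ol x$, $p_{i,n}\rightharpoonup\ol p_i$, $q_{i,n}\rightharpoonup\ol q_i$ and $y_{i,n}\rightharpoonup\ol y_i$ for $i=1,\dots,m$.
\item[\rm(ii)] If $A+C$ is uniformly monotone at $\ol x$, then $x_n\to\ol x$.
\item[\rm(iii)] In case {\rm(b)}, if there are no errors and $\inf_n\lambda_n>0$, then $\|\wt x_n-x_n\|=o(n^{-1/2})$, and likewise for $p_i,q_i,v_i,z_i,y_i$.
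\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: reformulation in a product space.} We use the scaled variables
\[
\f x=\Big(\frac x{\sqrt\tau},\Big(\frac{p_i}{\sqrt{\theta_{1,i}}},\frac{q_i}{\sqrt{\theta_{2,i}}}\Big)_i\Big),\qquad
\f v=\Big(\frac{v_i}{\sqrt{\sigma_i}},\frac{z_i}{\sqrt{\gamma_{1,i}}},\frac{y_i}{\sqrt{\gamma_{2,i}}}\Big)_i,
\]
and denote by $\fK$ the Hilbert direct sum of all pairs $(\f x,\f v)$. Let $\f P$ be the orthogonal projection that keeps only the $\h$-component of $\f x$. Define
\begin{gather*}
\f A\f x=\sqrt\tau(Ax-z)\times\prod_i\big(\sqrt{\theta_{1,i}}B_i^{-1}p_i\times\sqrt{\theta_{2,i}}D_i^{-1}q_i\big),\qquad \f C\f x=(\sqrt\tau\,Cx,0),\\
\f L\f x=\big(\sqrt{\sigma_i}L_ix,-\sqrt{\gamma_{1,i}}K_i^*p_i,-\sqrt{\gamma_{2,i}}M_i^*q_i\big)_i,\qquad \f r=(\sqrt{\sigma_i}r_i,0,0)_i,\\
\f N=\bigoplus_iN_i,\qquad N_i=\begin{pmatrix}0&\omega_i^T\\-\omega_i&0\end{pmatrix}.
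\end{gather*}
Then $\f A$ is maximally monotone, $\f N$ is skew, and $\f C=\f P\f C$ satisfies the inequality assumed for $C$, with $\tau\mu$ in place of $\mu$. Define the Lipschitz operator $T:(\f x,\f v)\mapsto(\tx,\tv)$ by
\[
\tx=J_{\f A}(\f x-\f C\f x-\f L^*\f v),\qquad(\id+\f N)\tv=\f v+\f L(2\tx-\f x)-\f r .
\]
Every line of Algorithm \ref{alg} is a Lipschitz function of the preceding quantities. Hence the scaled iterates $\chi_n\in\fK$ satisfy
\begin{equation}\label{iter}
\chi_{n+1}=\chi_n+\lambda_n(\wt\chi_n-\chi_n),\qquad\wt\chi_n\approx T\chi_n .
\end{equation}
As in \cite{BH}, introduce
\begin{gather*}
\f M(\f x,\f v)=(\f A\f x+\f L^*\f v)\times\{\f N\f v+\f r-\f L\f x\},\qquad\f Q(\f x,\f v)=(\f C\f x,0),\\
\f V(\f x,\f v)=(\f x-\f L^*\f v,\ \f v-\f L\f x).
\end{gather*}
The operator $\f V$ is self-adjoint, but here it may be indefinite or singular. The operator $\f M+\f Q$ is maximally monotone, being the sum of a maximally monotone operator and an everywhere defined monotone Lipschitz operator. The definitions give
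\begin{equation}\label{incl}
\f V(\chi-T\chi)-\f Q\chi\in\f M(T\chi),\qquad\Fix T=\zer(\f M+\f Q).
\end{equation}
In the original variables, the fixed points are exactly the solutions of \eqref{pd}, completed by $\ol v_i=K_i^*\ol p_i$ and $\ol z_i=L_i\ol x-\ol y_i-r_i$. In particular, $\Fix T\ne\varnothing$.

From now on $\f x,\f v,\tx,\tv$ denote differences. For $\chi,\chi'\in\fK$ put $(\f x,\f v)=\chi-\chi'$ and $(\tx,\tv)=T\chi-T\chi'$. Then
\begin{equation}\label{diff}
(\id+\f N)\tv=\f v+\f L(2\tx-\f x),\qquad\f x-\tx-\f L^*\f v=\f a+\f c,
\end{equation}
where $\f c$ is the difference of the two values of $\f C$, and $\f a$ is the difference of the two values of $\f A$ selected by the resolvent. Thus $\ip{\tx}{\f a}\ge0$, $\f c=\f P\f c$ and $\ip{\f x}{\f c}\ge\|\f c\|^2/(\tau\mu)$. If $\mu=0$, then $\f c=0$, and all terms involving $\f c$ are to be omitted here and below. If $\chi'\in\Fix T$, then $\f V(\chi-T\chi)=(\f a+\f c+\f L^*\tv,\ \f N\tv-\f L\tx)$, and so
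\begin{equation}\label{pair}
\ip{T\chi-\chi'}{\f V(\chi-T\chi)}=\ip{\tx}{\f a+\f c}.
\end{equation}
Taking also $\chi\in\Fix T$, we see that $\f Q$ is constant on $\Fix T$.

\medskip
\emph{Step 2: an inequality on the unit circle.} Put $\beta=\lambda-1$, $\delta=1-\lambda/2$ and
\[
w=w(\zeta)=\frac{1-\zeta}{1+\beta\zeta}.
\]
This filter maps the closed unit disc onto the closed disc with diameter $[0,1/\delta]$. On $|\zeta|=1$ the number $t=|w|^2$ ranges over $[0,t_\lambda]$ and vanishes only at $\zeta=1$. There we have $\Re w=\delta t$, and consequently
\begin{equation}\label{circle}
|\Im w|=\nu(t),\qquad|1-w|^2=1+\beta t,\qquad|1-w|-\Re(1-w)=2\delta t\,\varphi_\lambda(t).
\end{equation}
For $|\zeta|=1$, $\zeta\ne1$, define on the complexified spaces
\begin{align*}
F(w)&=w\,\id+(1-w^2)\f L^*(w+\f N)^{-1}\f L,\\
\Phi_w(u)&=\|u\|^2-\|\f Lu\|^2+\|(\id+\f N)(w+\f N)^{-1}\f Lu\|^2 .
\end{align*}
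Let $U=\f Lu$ and $Y=(w+\f N)^{-1}U$. Then $(1-w^2)Y=(\id-\f N^2)Y-(w-\f N)U$. Both $\f N$ and $\f N(\id-\f N^2)$ are skew, and $\id-\f N^2=(\id+\f N)^*(\id+\f N)$. Taking the inner product with $U=(w+\f N)Y$ therefore gives
\begin{equation}\label{ReF}
\Re\ip u{F(w)u}=\delta t\,\Phi_w(u).
\end{equation}
Let $\Theta=\diag(-\ii,1,1)$ if $\Im w\ge0$, and $\Theta=\diag(\ii,1,1)$ otherwise. We have
\begin{gather*}
(w+N_i)^*(w+N_i)=tI-2\ii(\Im w)N_i-N_i^2,\\
-N_i^2=\diag(\kappa_i,\omega_i\omega_i^T),\qquad N_i(I-N_i^2)^{-1}=N_i/(1+\kappa_i).
\end{gather*}
It follows that
\begin{equation}\label{Eform}
\Theta^*(w+N_i)^*(I-N_i^2)^{-1}(w+N_i)\Theta=E_i(t).
\end{equation}
With $U_i=\Theta^*(\f Lu)_i$ we obtain
\begin{equation}\label{Phi}
\Phi_w(u)=\|u\|^2+\sum_i\ip{U_i}{(E_i(t)^{-1}-I)U_i}.
\end{equation}
If $u=(u_0,(u_{i,1},u_{i,2})_i)$, the squared norms of the three components of $U_i$ are at most $a_i\|u_0\|^2$, $b_i\|u_{i,1}\|^2$ and $c_i\|u_{i,2}\|^2$.

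Write $\varphi=\varphi_\lambda(t)$ in case (a) and $\varphi=\varphi_\lambda(0)$ in case (b). For fixed $t>0$, the hypothesis provides $\psi_i'>\psi_i(t)$ and $\varepsilon\in(0,1)$ such that
\[
\tau\mu\varphi+\sum_ia_i\psi_i'\le1-\varepsilon,\qquad G_i(t)+\diag(\psi_i',-\varepsilon/b_i,-\varepsilon/c_i)\succeq0 .
\]
By \eqref{Phi}, this gives $\Phi_w(u)-\tau\mu\varphi\|\f Pu\|^2\ge\varepsilon\|u\|^2$. By continuity in operator norm, $\varepsilon$ can be chosen uniformly for $t$ bounded away from $0$.

The eigenvalues of $E_i(0)$ are $0$ and $\kappa_i/(1+\kappa_i)$. Hence, for small $t>0$, we have $E_i(t)\prec I$ and
\[
\Phi_w(u)-\tau\mu\varphi\|\f Pu\|^2\ge(1-\tau\mu\varphi)\|u\|^2 .
\]
In case (b), and also if $\lambda=1$ or $\mu=0$, the factor $1-\tau\mu\varphi$ is a positive constant. In the remaining case it is at least a positive multiple of $t$, since $1-\tau\mu\varphi_\lambda(0)\ge0$ and $\varphi_\lambda'(0)<0$. As $t\ge|1-\zeta|^2/4$, in case (a) there is $\varepsilon>0$ such that, for all $\zeta\ne1$ on the circle and all $u$,
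\begin{equation}\label{fa}
\Re\ip u{F(w)u}\ge\tau\mu\delta t\,\varphi_\lambda(t)\|\f Pu\|^2+\varepsilon|1-\zeta|^4\|u\|^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\ker\f N$. In case (b) we have $\delta\varphi=1/4$, and we have shown that $\Re\ip u{F(w)u}-\frac{\tau\mu}4t\|\f Pu\|^2$ is at least a positive multiple of $t\|u\|^2$. By the definition of $\Phi_w$, it is also at least $\delta\|\Pi\f Lu\|^2-(\delta\|\f L\|^2+\tau\mu/4)t\|u\|^2$. A convex combination of the two bounds gives, for some $\varepsilon>0$,
\begin{equation}\label{fb}
\Re\ip u{F(w)u}\ge\frac{\tau\mu}4t\|\f Pu\|^2+\varepsilon\big(t\|u\|^2+\|\Pi\f Lu\|^2\big).
\end{equation}

\medskip
\emph{Step 3: the linear part of the iteration.} Consider arbitrary sequences $\xi=(\f x,\f v)$, $\wt\xi=(\tx,\tv)$ and $e=(e^x,e^v)$ in $\fK$ such that
\begin{equation}\label{lin}
(1+\beta\zeta)\xi=\lambda\zeta\wt\xi+e,\qquad(\id+\f N)\tv=\f v+\f L(2\tx-\f x).
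\end{equation}
The first equation says that $\xi_0=e_0$ and $\xi_{n+1}=\xi_n+\lambda(\wt\xi_n-\xi_n)+e_{n+1}$. Thus $\tx$ and $e$ can be prescribed freely, and they determine the other sequences linearly. Put
\[
\f b=\f x-\tx-\f L^*\f v,\qquad s=\Pi(\f v-\f L\f x),\qquad g=\Pi(e^v-\f Le^x).
\]
Since $\Pi\f N=0$, we have $\Pi(\tv-\f L\tx)=s+\Pi\f L\tx$. Therefore
\begin{equation}\label{s}
s_0=g_0,\qquad s_{n+1}=s_n+\lambda\Pi\f L\tx_n+g_{n+1}.
\end{equation}
Moreover, \eqref{lin} gives
\begin{equation}\label{xw}
\xi=(1-w)\wt\xi+\frac e{1+\beta\zeta},\qquad(w+\f N)\tv=(1+w)\f L\tx+\frac{e^v-\f Le^x}{1+\beta\zeta}.
\end{equation}
On $(\ker N_i)^\perp$ we have $N_i^2=-\kappa_iI$. Hence
\[
R=\Big(\bigoplus_i\frac{w-N_i}{w^2+\kappa_i}\Big)(\id-\Pi)
\]
satisfies $R(w+\f N)=\id-\Pi$. It is a filter, because the disc with diameter $[0,1/\delta]$ does not contain $\pm\ii\sqrt{\kappa_i}$. Insert \eqref{xw} into $\f v=s+\Pi\f L\f x+(\id-\Pi)\f v$. This yields filters $F_1,F_2,F_3$, independent of the sequences, such that
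\begin{equation}\label{rep}
\xi=(0,s)+F_1\tx+F_2e,\qquad\f b=-F_0\tx-\f L^*s+F_3e,
\end{equation}
where $F_0=w\,\id+\f L^*\big((1-w)\Pi+(1-w^2)R\big)\f L$. For $|\zeta|=1$, $\zeta\neq1$, we have
\[
F(w)=F_0+(1/w-1)\f L^*\Pi\f L,\qquad\Re(1/w-1)=-\lambda/2 .
\]
On the other hand, \eqref{s} implies
\[
\ip{\tx_n}{\f L^*s_n}=\frac1{2\lambda}\big(\|s_{n+1}-g_{n+1}\|^2-\|s_n\|^2\big)-\frac\lambda2\|\Pi\f L\tx_n\|^2 .
\]
For $k\ge0$ and $u=\sum_{n\le k}\tx_n\zeta^n$, Parseval's identity now gives
\begin{equation}\label{energy}
\begin{aligned}
\sum_{n=0}^k\ip{\tx_n}{\f b_n}={}&-\int\Re\ip u{F(w)u}-\frac1{2\lambda}\sum_{n=0}^k\big(\|s_{n+1}-g_{n+1}\|^2-\|s_n\|^2\big)\\
&+\sum_{n=0}^k\ip{\tx_n}{(F_3e)_n}.
\end{aligned}
\end{equation}

\medskip
\emph{Step 4: boundedness in case {\rm(a)}.} Fix $\ol\chi\in\Fix T$ and put $\xi_n=\chi_n-\ol\chi$, $\wt\xi_n=T\chi_n-\ol\chi$. By \eqref{iter} and \eqref{diff}, these sequences satisfy \eqref{lin} with some $e\in\ell^1$, and $\f b_n=\f a_n+\f c_n$. Each of the families
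\[
(\tx_n,\f a_n)_{n\ge0},\qquad\big(\f x_n-\f c_n/(\tau\mu),\ \f c_n\big)_{n\ge0}
\]
forms a monotone set together with $(0,0)$. In particular,
\[
\pi_n(\ol\chi):=\ip{\tx_n}{\f a_n}+\ip{\f x_n-\f c_n/(\tau\mu)}{\f c_n}\ge0 .
\]
Define
\[
h=(1-\max\{\beta,0\}\zeta)^{1/2},\qquad d=\lambda^{-1/2}(1+\beta\zeta)^{1/2}.
\]
These series and their reciprocals are filters, and $1-w=\zeta/d^2$. The reason for this choice is that both $h$ and $\sqrt\lambda\,hd$ are covered by Lemma \ref{mult}. Indeed, $\sqrt\lambda\,hd$ equals $(1-\beta^2\zeta^2)^{1/2}$ if $\beta\ge0$, and $(1-|\beta|\zeta)^{1/2}$ if $\beta<0$. Hence there is $\varepsilon_1>0$ such that, for all $k$,
\begin{equation}\label{Ik}
I_k:=\sum_{n=0}^k\Big[\ip{(h\tx)_n}{(h\f a)_n}+\ip{(hd\f x)_n}{(hd\f c)_n}-\frac{\|(hd\f c)_n\|^2}{\tau\mu}\Big]\ge\varepsilon_1\sum_{n=0}^k\pi_n(\ol\chi).
\end{equation}

To bound $I_k$ from above, let $u$ and $\eta$ be the truncations of $h\tx$ and $hd\f c$ after the index $k$, and put
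\[
\varrho_k=\max_{n\le k}\big(\|(h\tx)_n\|+\|(hs)_{n+1}\|\big).
\]
In this step $\Gamma$ denotes constants independent of $k$. The sequences $h\xi$, $h\wt\xi$, $he$ also satisfy \eqref{lin}, and $he\in\ell^1$. Applying \eqref{energy} to them, we get
\begin{equation}\label{e1}
\sum_{n=0}^k\ip{(h\tx)_n}{(h\f b)_n}\le-\int\Re\ip u{F(w)u}-\frac{\|(hs)_{k+1}\|^2}{2\lambda}+\Gamma(1+\varrho_k).
\end{equation}
By \eqref{xw} and $\|\f c_n\|\le\tau\mu\|\f x_n\|$, we have $\max_n\|\eta_n\|\le\Gamma(1+\varrho_k)$. Also by \eqref{xw}, the sequence $hd\f x-\zeta d^{-1}h\tx$ is summable. Up to the index $k$, the sequence $h\f c$ agrees with $d^{-1}\eta$. Since $\f a=\f b-\f c$ and $\eta=\f P\eta$, Parseval's identity yields
\begin{align}
I_k-\sum_{n=0}^k\ip{(h\tx)_n}{(h\f b)_n}
&\le\int\Big[\Re\ip{(\zeta/d-1/\ol d)\f Pu}{\eta}-\frac{\|\eta\|^2}{\tau\mu}\Big]+\Gamma(1+\varrho_k)\notag\\
&\le\frac{\tau\mu}4\int|\zeta/d-1/\ol d|^2\,\|\f Pu\|^2+\Gamma(1+\varrho_k),\label{e2}
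\end{align}
where $\ol d$ is the complex conjugate of $d(\zeta)$. By \eqref{circle},
\[
|\zeta/d-1/\ol d|^2=2|1-w|-2\Re(1-w)=4\delta t\,\varphi_\lambda(t).
\]
Adding \eqref{e1} and \eqref{e2} and using \eqref{fa}, we arrive at
\begin{equation}\label{key}
I_k+\varepsilon\|(1-\zeta)^2u\|_2^2+\frac{\|(hs)_{k+1}\|^2}{2\lambda}\le\Gamma(1+\varrho_k).
\end{equation}
The coefficient of $\zeta^{k+2}$ in $(1-\zeta)^2u$ is $(h\tx)_k$. Since $I_k\ge0$ and $\varrho_k$ is nondecreasing, \eqref{key} implies $\varrho_k^2\le\Gamma(1+\varrho_k)$. So $(\varrho_k)$ is bounded. Multiplying by $h^{-1}$ and using \eqref{rep}, we see that $\tx$, $s$ and $\xi$ are bounded. Moreover, \eqref{Ik} and \eqref{key} give
\begin{equation}\label{sums}
\sum_n\pi_n(\ol\chi)<\infty,\qquad(1-\zeta)^2h\tx\in\ell^2 .
\end{equation}

\medskip
\emph{Step 5: proof of {\rm(i)} in case {\rm(a)}.} By \eqref{sums}, $(1-\zeta)^2\tx$ is a null sequence. By \eqref{s}, so is $(1-\zeta)^3s=(1-\zeta)^2(\lambda\zeta\Pi\f L\tx+g)$. By \eqref{rep}, so is $(1-\zeta)^3\xi$. Two applications of Lemma \ref{landau} give $\xi_{n+1}-\xi_n\to0$, hence $T\chi_n-\chi_n\to0$. By \eqref{incl}, the vectors
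\[
\f V(\chi_n-T\chi_n)+\f QT\chi_n-\f Q\chi_n\in(\f M+\f Q)(T\chi_n)
\]
tend to $0$. The graph of a maximally monotone operator is sequentially weak-strong closed, so all weak sequential cluster points of $(\chi_n)$ lie in $\Fix T$.

Let $\ol\chi$ and $\ol\chi'$ be two of them. By \eqref{pair},
\[
\pi_n(\ol\chi)=\ip{T\chi_n-\ol\chi}{\f V(\chi_n-T\chi_n)}+\ip{\f x_n-\tx_n}{\f c_n}-\|\f c_n\|^2/(\tau\mu).
\]
The last two terms do not depend on the fixed point, because $\f Q$ is constant on $\Fix T$. Therefore
\[
\ip{\ol\chi-\ol\chi'}{\f V(T\chi_n-\chi_n)}=\pi_n(\ol\chi)-\pi_n(\ol\chi'),
\]
which is summable by \eqref{sums}. In view of \eqref{iter}, $\ip{\ol\chi-\ol\chi'}{\f V\chi_n}$ converges. Passing to the two subsequences, we find $\ip{\ol\chi-\ol\chi'}{\f V(\ol\chi-\ol\chi')}=0$. Now the difference $(\f x',\f v')$ of two fixed points satisfies $\f L\f x'=\f N\f v'$, so $\ip{\f L\f x'}{\f v'}=0$. The quadratic form of $\f V$ at this difference thus equals $\|\ol\chi-\ol\chi'\|^2$. Hence $\ol\chi=\ol\chi'$, and $(\chi_n)$ converges weakly to a fixed point.

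\medskip
\emph{Step 6: proof of {\rm(i)} and {\rm(iii)} in case {\rm(b)}.} We construct an equivalent Hilbert norm in which $T_\lambda=(1-\lambda)\id+\lambda T$ is averaged. Given $\xi_0\in\fK$ and a finitely supported sequence $\tx$, solve \eqref{lin} with $e=(\xi_0,0,0,\dots)$. By \eqref{s} and \eqref{rep}, $s_n$ is eventually equal to some $s_\infty$, and $\xi_n\to\xi_\infty=(0,s_\infty)$ geometrically. For $\varepsilon'>0$ define a quadratic form in $(\xi_0,\tx)$ by
\[
\Psi(\xi_0,\tx)=\sum_{n\ge0}\Big[\ip{\tx_n}{\f b_n}+\frac{\tau\mu}4\|\f P(\tx_n-\f x_n)\|^2+\varepsilon'\|\xi_{n+1}-\xi_n\|^2\Big]+\varepsilon'\|\xi_\infty\|^2,
\]
and let $S(\xi_0)=\sup_{\tx}\Psi(\xi_0,\tx)$.

Put $\Delta^2=\|w\tx\|_2^2+\|\Pi\f L\tx\|_2^2$. With constants $\Gamma$ independent of $\xi_0$, $\tx$ and $\varepsilon'$, we have
\begin{gather*}
\|\tx_n\|\le\sqrt{n+1}\,\|(1-\zeta)\tx\|_2\le2\sqrt{n+1}\,\Delta,\\
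\|(\tx-\f x)-w\tx\|_2\le\Gamma\|\xi_0\|,\qquad\|(1-\zeta)\xi\|_2\le\Gamma(\Delta+\|\xi_0\|).
\end{gather*}
The second line follows from \eqref{s}, \eqref{xw} and \eqref{rep}. The first line and the geometric decay of the coefficients of $F_3$ bound the last sum in \eqref{energy} by $\Gamma\Delta\|\xi_0\|$. Since $g_n=0$ for $n\ge1$, formula \eqref{energy} for large $k$ and \eqref{fb} give
\[
\Psi(\xi_0,\tx)\le-\varepsilon\Delta^2-\Big(\frac1{2\lambda}-\varepsilon'\Big)\|s_\infty\|^2+\Gamma\|\xi_0\|(\|\xi_0\|+\Delta)+\varepsilon'\Gamma(\Delta^2+\|\xi_0\|^2).
\]
Fix $\varepsilon'\le\min\{1/(2\lambda),\varepsilon/(2\Gamma)\}$. Then $S(\xi_0)$ is at most a constant multiple of $\|\xi_0\|^2$.

For a lower bound take $\tx=0$. Then $\xi_n-\xi_\infty=(F_2)_n\xi_0$. Choose $n_0$ with $\|(F_2)_{n_0}\|\le1/2$. We obtain
\[
\tfrac12\|\xi_0\|\le\sum_{n<n_0}\|\xi_{n+1}-\xi_n\|+\|\xi_\infty\|,\qquad\text{so}\qquad S(\xi_0)\ge\frac{\varepsilon'\|\xi_0\|^2}{4(n_0+1)} .
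\]
The function $S$ is homogeneous of degree two. It satisfies the parallelogram law, as one sees by taking the supremum over $(\tx,\tx')$ in
\[
\Psi(\xi_0+\xi_0',\tx+\tx')+\Psi(\xi_0-\xi_0',\tx-\tx')=2\Psi(\xi_0,\tx)+2\Psi(\xi_0',\tx').
\]
By polarization and the two bounds, $S$ is the square of an equivalent Hilbert norm on $\fK$.

Now let $\xi_0=\chi-\chi'$, and let $\tx_0$ be the first component of $T\chi-T\chi'$. By \eqref{diff}, $\xi_1=T_\lambda\chi-T_\lambda\chi'$ and
\[
\ip{\tx_0}{\f b_0}\ge\frac{\|\f c\|^2}{\tau\mu}+\ip{\f P(\tx_0-\f x_0)}{\f c}\ge-\frac{\tau\mu}4\|\f P(\tx_0-\f x_0)\|^2 .
\]
Taking the supremum of $\Psi$ over $\tx_1,\tx_2,\dots$, we get $S(\xi_0)\ge S(\xi_1)+\varepsilon'\|\xi_1-\xi_0\|^2$. Thus, for some $\alpha\in(0,1)$ and all $\chi,\chi'$,
\[
S(T_\lambda\chi-T_\lambda\chi')+\frac{1-\alpha}\alpha S\big((\id-T_\lambda)\chi-(\id-T_\lambda)\chi'\big)\le S(\chi-\chi').
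\]
This says that $T'=\id+(\lambda/\alpha)(T-\id)$ is nonexpansive for the norm $\sqrt S$. Lemma \ref{KM} applies to \eqref{iter} with $\rho_n=\alpha\lambda_n/\lambda\in(0,\alpha]$. It gives (i) and $T\chi_n-\chi_n\to0$. Under the assumptions of (iii), $S(T\chi_n-\chi_n)$ is nonincreasing and summable, hence $o(1/n)$.

\medskip
\emph{Step 7: proof of {\rm(ii)}.} In both cases $(\chi_n)$ is bounded and $T\chi_n-\chi_n\to0$. Apply \eqref{pair} to $\chi_n$ and the weak limit $(\ol{\f x},\ol{\f v})$. Since $\f C$ is Lipschitz, we obtain
\[
\ip{\tx_n}{\f a_n+\f C(\ol{\f x}+\tx_n)-\f C\ol{\f x}}\to0 .
\]
This inner product is a sum of $2m+1$ nonnegative terms. The first is $\ip{\hat x_n-\ol x}{u_n-\ol u}$, where $\hat x_n$ is the unscaled $\h$-component of $T\chi_n$, $u_n\in(A+C)\hat x_n$ and $\ol u\in(A+C)\ol x$. Uniform monotonicity gives $\hat x_n\to\ol x$. As $x_n-\hat x_n\to0$, the proof is complete.
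\end{proof}

\subsection{Necessity of the criterion}

\begin{theorem}\label{converse}
Prescribe $m$, $\mu\ge0$, the step sizes, positive values of $\|L_i\|,\|K_i\|,\|M_i\|$, and $\lambda>0$. Suppose that $\lambda\ge2$, or that $\lambda<2$ and \eqref{R} fails. Then there are a solvable instance of Problem \ref{prob} with these data and a starting point such that, for $\lambda_n\equiv\lambda$ and without errors, the sequence $(x_n,(p_{i,n},q_{i,n})_i)$ does not converge. In this instance all spaces are $\R^3$, and all operators have linear graphs.
\end{theorem}

\begin{proof}
We take $z=0$ and $r_i=0$, so that $0$ is a primal-dual solution. If $\lambda\ge2$, let $A$ be the normal cone operator of $\{0\}$, let $B_i,D_i,C$ vanish, and take any linear operators with the prescribed norms. Then $x_{n+1}=(1-\lambda)x_n$, which does not converge for $x_0\ne0$.

Now let $\lambda<2$, and let the inequality in \eqref{R} fail at $t\in(0,t_\lambda]$. Put $w=\delta t+\ii\nu(t)$. Then $w=w(\zeta)$ for some $\zeta\ne1$ on the unit circle. Identify each space with $\C\oplus\R$. On the summand $\R$, let $L_i,K_i,M_i$ be the multiplications by their prescribed norms, let $A,B_i,D_i,C$ vanish, and start at $0$. This summand only serves to fix the norms, and we disregard it from now on.

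On $\C$, let $L_i,K_i,M_i,C$ be the multiplications by
\[
-\ii\,\epsilon_i\|L_i\|,\qquad-\|K_i\|,\qquad-\|M_i\|,\qquad c=\frac\mu2\Big(1-\frac{|1-w|}{1-w}\Big),
\]
where $\epsilon_i=1$ if $\psi_i(t)>0$ and $\epsilon_i=0$ otherwise. Since $|c|^2=\mu\Re c$, the operator $C$ is admissible. With $\Theta=\diag(-\ii,1,1)$ we have $(\f Lu)_i=\Theta\Lambda_iu$, where $\Lambda_i$ is the real matrix given by
\[
\Lambda_iu=(\epsilon_i\sqrt{a_i}\,u_0,\ \sqrt{b_i}\,u_{i,1},\ \sqrt{c_i}\,u_{i,2})^T .
\]
The matrix
\[
\Theta^*N_i\Theta=\ii\begin{pmatrix}0&\omega_i^T\\\omega_i&0\end{pmatrix}
\]
equals its transpose. Hence so does the complex matrix
\[
Z=F(w)+\tau(1-w)c\,\f P=wI+(1-w^2)\sum_i\Lambda_i^T(w+\Theta^*N_i\Theta)^{-1}\Lambda_i+\tau(1-w)c\,\f P .
\]
Write $Z=Z_1+\ii Z_2$ with $Z_1,Z_2$ real and symmetric. The identities \eqref{ReF} and \eqref{Phi} hold equally for complex-linear $\f L$. Together with \eqref{circle} they give, for real $u$,
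\begin{equation}\label{Z1}
u^TZ_1u=\delta t\Big[(1-\tau\mu\varphi_\lambda(t))u_0^2+\sum_i(\Lambda_iu)^TG_i(t)\Lambda_iu\Big].
\end{equation}

This form is not positive definite. If some $\psi_i(t)$ is infinite, then $G_i'(t)$ is not positive definite, and it suffices to consider vectors supported on $(u_{i,1},u_{i,2})$. Otherwise take $u_0=1$. If $\epsilon_i=0$, take $u_{i,1}=u_{i,2}=0$. If $\epsilon_i=1$, choose these two entries to minimize the $i$th summand, whose minimum is $a_i\det G_i(t)/\det G_i'(t)=-a_i\psi_i(t)$. The bracket in \eqref{Z1} then equals $1-\tau\mu\varphi_\lambda(t)-\sum_ia_i\psi_i(t)\le0$.

Consequently, there are a real vector $u\ne0$ and $\vartheta\ge0$ with $Z_1u=-\vartheta u$. We define the $2m+1$ components of $\f A$ as follows. If $u_j\ne0$, the $j$th component is the multiplication by $\vartheta-\ii(Z_2u)_j/u_j$. If $u_j=0$, it is the normal cone operator of $\{0\}$. These operators are maximally monotone on $\C\cong\R^2$. They determine $A,B_i,D_i$, and they satisfy $-Zu\in\f Au$.

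Put $\wt\chi=\big(u,(1+w)(w+\f N)^{-1}\f Lu\big)$ and $\chi_0=(1-w)\wt\chi$. At $\chi_0$ the argument of $J_{\f A}$ is $u-Zu$, so the first component of $T\chi_0$ is $u$. The second component $\tv$ of $\wt\chi$ satisfies $(\id+\f N)\tv=(1-w)\tv+(1+w)\f Lu$. Hence $T\chi_0=\wt\chi=\chi_0/(1-w)$. The operator $T$ is complex-linear, and $1-\lambda+\lambda/(1-w)=1/\zeta$. Therefore $\chi_n=\zeta^{-n}\chi_0$, whose first component $\zeta^{-n}(1-w)u$ does not converge.
\end{proof}

\begin{remark}\label{exact}
For given operator norms and $\mu$, Theorems \ref{main} and \ref{converse} show that the method with constant relaxation $\lambda>0$ converges on all solvable instances if and only if $\lambda<2$ and \eqref{R} holds. It does so for all relaxation sequences in $[\varepsilon,1]$, the class considered in \cite{BH}, if and only if $(\mathrm R_1)$ holds. For nonconstant relaxations with upper bound $\lambda\ne1$ and $\mu>0$, we claim only that \eqref{Rp} is sufficient.
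\end{remark}

\subsection{Explicit step size rules}

Put
\[
\psi_i^*=\frac{t_\lambda-1}{t_\lambda+\kappa_i}=\frac{\lambda(4-\lambda)}{4+(2-\lambda)^2\kappa_i}\in(0,1).
\]

\begin{proposition}\label{closed}
One always has $\psi_i(t_\lambda)\ge\psi_i^*$. If
\begin{equation}\label{bc}
\max\{b_i,c_i\}<\frac{t_\lambda}{t_\lambda-1}\qquad\text{and}\qquad\max\{b_i,c_i\}\le\frac{t_\lambda+5\kappa_i}{t_\lambda-1+4\kappa_i},
\end{equation}
then $\psi_i(t)\le\psi_i^*$ for all $t\in(0,t_\lambda]$. Hence, if \eqref{bc} holds for all $i$, then \eqref{Rp} is equivalent to
\begin{equation}\label{rule}
\frac{\tau\mu}{2(2-\lambda)}+\sum_{i=1}^m\frac{\lambda(4-\lambda)\,a_i}{4+(2-\lambda)^2\kappa_i}<1 .
\end{equation}
\end{proposition}

\begin{proof}
Since $\nu(t_\lambda)=0$, the matrix $E_i(t_\lambda)$ is block diagonal. The upper left entry of $G_i(t_\lambda)$ is therefore $(1+\kappa_i)/(t_\lambda+\kappa_i)-1=-\psi_i^*$, which proves the first claim.

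Assume \eqref{bc} and drop the index $i$. There is $\rho>0$ such that
\[
1/b\ge1-\rho,\qquad1/c\ge1-\rho,\qquad\rho<1/t_\lambda,\qquad\rho\le\frac{1+\kappa}{t_\lambda+5\kappa}.
\]
For $\psi\in(\psi^*,1)$ we have $G(t)+\diag(\psi,0,0)\succeq E(t)^{-1}-\diag(1-\psi,\rho,\rho)$. Inversion reverses the order, so it suffices to prove that
\[
(1+\kappa)\big[\diag\big((1-\psi)^{-1},\rho^{-1},\rho^{-1}\big)-E(t)\big]\succ0 .
\]
In the last two coordinates choose an orthonormal basis that begins with $\omega/\sqrt\kappa$. The matrix becomes the direct sum of the positive number $(1+\kappa)(1/\rho-t)$ and
\[
\begin{pmatrix}\frac{1+\kappa}{1-\psi}-\kappa-t&-2\nu(t)\sqrt\kappa\\[2pt]-2\nu(t)\sqrt\kappa&\frac{1+\kappa}\rho-\kappa-t\end{pmatrix}.
\]
Here the first diagonal entry exceeds $t_\lambda-t$, and the second is at least $4\kappa$. The square of the off-diagonal entry is $4\kappa t(t_\lambda-t)/t_\lambda\le4\kappa(t_\lambda-t)$. So the matrix is positive definite.
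\end{proof}

\begin{remark}\label{compare}
For $\lambda=1$, condition \eqref{bc} reads $b_i,c_i\le(4+5\kappa_i)/(3+4\kappa_i)$. It holds whenever $b_i,c_i\le5/4$, and \eqref{rule} is then \eqref{new}. For every $\lambda$, condition \eqref{bc} holds when $b_i,c_i\le1$. Since $\psi_i^*<1$, Theorem \ref{main} covers the region
\[
b_i,c_i\le1,\qquad\frac{\tau\mu}{2(2-\lambda)}+\sum_ia_i\le1,
\]
which is a condition of the type in \cite{Con13}. For $\lambda=1$ this region contains all parameters satisfying \eqref{old}. Thus Theorem \ref{main} contains \cite[Theorem 3.1]{BH}, including its strong convergence statement, which assumes that $C$ is uniformly monotone at $\ol x$.
\end{remark}

\begin{remark}\label{large}
Let $m=1$ and $\lambda=1$, and drop the index.

(i) \emph{Two products can be arbitrarily large simultaneously.} Let $\tau\mu<2$, let $a>0$ and $b>1$ be arbitrary, and let $c=5/4$. Choose $\psi\in(0,1)$ with $\tau\mu/2+a\psi<1$. Then $(\mathrm R_1)$ holds provided that
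\[
E(t)\prec\diag\Big(\frac1{1-\psi},\frac b{b-1},5\Big)\qquad\text{for all }t\in[0,4].
\]
In the limiting case $\omega=(\sqrt\kappa,0)^T$, the matrix $E(t)$ is the direct sum of a $2\times2$ block with eigenvalues $(t+\kappa\pm2\nu(t)\sqrt\kappa)/(1+\kappa)$ and the number $t$. These eigenvalues tend to $1$ uniformly as $\kappa\to\infty$. By continuity, the inequality holds if first $\sigma\gamma_1$ is taken large and then $\sigma\gamma_2>0$ small. The step sizes $\theta_1,\theta_2$ are determined by $b$ and $c$.

(ii) \emph{All three products cannot be large.} A vector $(0,\omega^\perp)$ with $0\neq\omega^\perp\perp\omega$ is an eigenvector of $E(4)$ for the eigenvalue $4$. Testing $G(4)$ on it shows that $(\mathrm R_1)$ forces $\min\{b,c\}<4/3$.

(iii) \emph{The endpoint $t=t_\lambda$ does not always decide.} For $\mu=0$, $a=b=2$ and $c=5/4$, the inequality in $(\mathrm R_1)$ at $t$ means $E(t)\prec\diag(2,2,5)$. For $\omega=(\sqrt3,0)^T$, the larger eigenvalue of the block in (i) is $7/4$ at $t=4$ and $9/4$ at $t=3$. So for $\sigma\gamma_1=3$ and small $\sigma\gamma_2$, the inequality holds at $t=4$ and fails at $t=3$.
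\end{remark}

\section{Application to convex minimization}\label{sec4}

We finally specialize to subdifferentials and show that the rule \eqref{new} remains exact in this smaller class.

\begin{problem}\label{cvx}
Let the spaces, the linear operators and $z,r_i,\mu$ be as in Problem \ref{prob}. Let $f$, $g_i$ and $l_i$ be proper, convex and lower semicontinuous functions on $\h$, $\X_i$ and $\Y_i$, and let $h:\h\to\R$ be convex with a $\mu$-Lipschitz gradient. Consider
\begin{equation}\label{P}
\inf_{x\in\h}\Big\{f(x)+h(x)-\ip xz+\sum_{i=1}^m\big((g_i\circ K_i)\psum(l_i\circ M_i)\big)(L_ix-r_i)\Big\},
\end{equation}
where $\psum$ now denotes infimal convolution, and the dual problem
\begin{equation}\label{D}
\sup_{\substack{K_i^*p_i=M_i^*q_i\\ i=1,\dots,m}}\Big\{-(f^*\psum h^*)\Big(z-\sum_iL_i^*K_i^*p_i\Big)-\sum_i\big[g_i^*(p_i)+l_i^*(q_i)+\ip{p_i}{K_ir_i}\big]\Big\}.
\end{equation}
\end{problem}

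We run Algorithm \ref{alg} with $A=\partial f$, $C=\nabla h$, $B_i=\partial g_i$ and $D_i=\partial l_i$, so that the resolvents are proximal maps. For these operators, every solution of \eqref{pd} yields optimal solutions $\ol x$ of \eqref{P} and $(\ol p_i,\ol q_i)_i$ of \eqref{D} (see \cite[Section 4]{BH}).

\begin{theorem}\label{cvxthm}
Let $\lambda\in(0,2)$.
\begin{itemize}
\item[\rm(i)] Suppose that \eqref{pd} is solvable and that {\rm(a)} or {\rm(b)} of Theorem \ref{main} holds. Then $x_n$ converges weakly to a solution $\ol x$ of \eqref{P}, and $(p_{i,n},q_{i,n})_i$ converges weakly to a solution of \eqref{D}. If $f+h$ is uniformly convex, then $x_n\to\ol x$.
\item[\rm(ii)] If $\lambda\tau\mu/2+\sum_ia_i\psi_i^*\ge1$, then there is an instance on $\R$ with convex quadratic functions and the prescribed constants such that \eqref{pd} is solvable and the exact method with $\lambda_n\equiv\lambda$ has an orbit with $x_{n+1}=-x_n\ne0$.
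\end{itemize}
In particular, if $b_i,c_i\le5/4$ for all $i$, then \eqref{new} is necessary and sufficient for convergence on all instances of Problem \ref{cvx} that have a primal-dual solution, for all relaxation sequences in $[\varepsilon,1]$.
\end{theorem}

\begin{proof}
(i) By the Baillon--Haddad theorem, $\nabla h$ satisfies the assumption on $C$. If $f+h$ is uniformly convex, then $\partial f+\nabla h=\partial(f+h)$ is uniformly monotone (see \cite{BauCom17} for both facts). Now apply Theorem \ref{main}.

(ii) Let $L_i,K_i,M_i$ be the multiplications by their prescribed norms, and take $z=r_i=0$, $g_i=l_i=0$ and $h(x)=\mu x^2/2$. Put $w=1/\delta$, which corresponds to $\zeta=-1$ and $t=t_\lambda$, and let $u=(1,0,\dots,0)$. The matrix $Z=F(w)+\tau\mu(1-w)\f P$ is real. By \eqref{ReF} and \eqref{Phi}, its upper left entry is
\[
-\vartheta:=\frac1\delta\Big(1-\frac{\lambda\tau\mu}2-\sum_ia_i\psi_i^*\Big)\le0 .
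\]
Take $f(x)=\vartheta x^2/(2\tau)$. The operators $B_i^{-1}$ and $D_i^{-1}$ are the normal cone operator of $\{0\}$, so $-Zu\in\f Au$. The last paragraph of the proof of Theorem \ref{converse} now gives an orbit $\chi_n=(-1)^n\chi_0$ with $x_0\ne0$.

The final statement follows from (i), (ii) and Remark \ref{compare} with $\lambda=1$.
\end{proof}

\begin{remark}
The two denoising models in \cite[Section 5]{BH} are instances of Problem \ref{cvx} with $m=1$. If the quadratic data term is taken as $f$, then $\mu=0$. For $\lambda_n\in[\varepsilon,1]$ the method converges as soon as
\[
\theta_1\gamma_1\|K\|^2\le\tfrac54,\qquad\theta_2\gamma_2\|M\|^2\le\tfrac54,\qquad3\tau\|L\|^2<\frac4\sigma+\gamma_1+\gamma_2 .
\]
We do not address which parameters in this region give the fastest convergence.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BUG23} S. Banert, M. Upadhyaya, P. Giselsson. The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998.

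\bibitem{BauCom17} H.H. Bauschke, P.L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd ed., Springer, 2017.

\bibitem{BecCom13} S. Becker, P.L. Combettes. An algorithm for splitting parallel sums of linearly composed monotone operators, with applications to signal recovery. arXiv:1305.5828.

\bibitem{BH} R.I. Bo\c t, C. Hendrich. Solving monotone inclusions involving parallel sums of linearly composed maximally monotone operators. \emph{Inverse Probl. Imaging} 10, 2016. Numbering refers to arXiv:1306.3191.

\bibitem{ChaLio97} A. Chambolle, P.-L. Lions. Image recovery via total variation minimization and related problems. \emph{Numer. Math.} 76, 1997.

\bibitem{ChaPoc11} A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40, 2011.

\bibitem{CLTD21} J. Chen, X. Luo, Y. Tang, Q. Dong. Primal-dual splitting algorithms for solving structured monotone inclusion with applications. \emph{Symmetry} 13, 2021.

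\bibitem{Com04} P.L. Combettes. Solving monotone inclusions via compositions of nonexpansive averaged operators. \emph{Optimization} 53, 2004.

\bibitem{ComPes12} P.L. Combettes, J.-C. Pesquet. Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators. \emph{Set-Valued Var. Anal.} 20, 2012.

\bibitem{Con13} L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. \emph{J. Optim. Theory Appl.} 158, 2013.

\bibitem{DaiYan26} S. Dai, M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482.

\bibitem{HMXY22} B. He, F. Ma, S. Xu, X. Yuan. A generalized primal-dual algorithm with improved convergence condition for saddle point problems. arXiv:2112.00254.

\bibitem{HMY20} B. He, F. Ma, X. Yuan. Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. \emph{IMA J. Numer. Anal.} 40, 2020.

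\bibitem{LRP16} L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{LiYan22} Y. Li, M. Yan. On the improved conditions for some primal-dual algorithms. arXiv:2201.00139.

\bibitem{LiYan21} Z. Li, M. Yan. New convergence analysis of a primal-dual algorithm with large stepsizes. arXiv:1711.06785.

\bibitem{MCJH23} Y. Ma, X. Cai, B. Jiang, D. Han. Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984.

\bibitem{MegRan97} A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control} 42, 1997.

\bibitem{Sei15} P. Seiler. Stability analysis with dissipation inequalities and integral quadratic constraints. \emph{IEEE Trans. Automat. Control} 60, 2015.

\bibitem{Vu13} B.C. V\~u. A splitting algorithm for dual monotone inclusions involving cocoercive operators. \emph{Adv. Comput. Math.} 38, 2013.

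\bibitem{Wil72} J.C. Willems. Dissipative dynamical systems, Parts I and II. \emph{Arch. Rational Mech. Anal.} 45, 1972.

\bibitem{WilBro68} J.C. Willems, R.W. Brockett. Some new rearrangement inequalities having application in stability analysis. \emph{IEEE Trans. Automat. Control} 13, 1968.

\bibitem{ZamFal68} G. Zames, P.L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} 6, 1968.

\end{thebibliography}

\end{document}
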